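# Mask More Than Once: The Exact FLOPs Cost of Structure in Network Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Train-once methods such as Auto-Train-Once (ATO) learn one channel mask per layer under a FLOPs budget. Their analyses concern stationary points and leave open how accurate the compressed network can be. We determine this accuracy, in the worst case, for deep ReLU networks of arbitrary width with bounded group norms. For networks bounded in the weight-decay norm, channel pruning needs $\tilde\Theta(\varepsilon^{-4})$ FLOPs to reach error $\varepsilon$, even with an ideal controller and unlimited retraining. The best dense architecture of any depth needs $\Theta(\varepsilon^{-3})$. Both are cases of a general law: if each layer may consist of $g$ dense blocks, the exponent is exactly $2+2/g$ for pruning and $2+1/g$ for arbitrary architectures. For networks bounded in the group lasso norm, the pruning exponent is $2+1/(2^g-1)$, and we find the exponents for all intermediate norms. The upper bounds are attained by Multi-Mask Pruning (MMP), which uses neither data nor fine-tuning. In the worst case, one additional mask is therefore worth polynomially more than any amount of retraining.

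## 1. Introduction

Structural pruning removes whole channels from a deep neural network (DNN). Each remaining layer is a single dense matrix product, so the savings can be realized on standard hardware. OTO and OTOv2 [4, 5] carry out this removal within one training run, using zero-invariant groups (ZIGs). Wu et al. [19] observed that a static choice of groups can be poor. Their method, ATO, trains a controller that revises the channel mask under a FLOPs budget.

The purpose of the controller is to obtain the best accuracy that the budget allows. The convergence theorem in [19] does not address that accuracy: it treats the regularizer as fixed and bounds a gradient mapping. Three questions remain. What could an ideal controller achieve? How much is lost by omitting fine-tuning? How much is lost by restricting the search to one mask per layer?

The answers depend on the fact that FLOPs are bilinear in the widths. A layer may need a few channels with many inputs, together with many channels with few inputs. A single dense block must pay for the product of the two large numbers. With several blocks, the same conflict reappears at intermediate scales. We show that this conflict determines the optimal exponent exactly (Table 1).

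Our contributions are as follows:

1) We prove lower bounds for layers made of any fixed number of dense blocks. The two main bounds allow arbitrary real weights, so they apply to every controller, optimizer and fine-tuning procedure.

2) We give a data-free method, MMP, that matches these bounds. Its constants are polynomial in the depth and independent of the original widths.

3) We determine how the exponent depends on the regularizer. The cost of structure decays like $1/g$ for the weight-decay norm and like $2^{-g}$ for the group lasso norm.

**Table 1.** Optimal exponent $e$ in $\mathrm{FLOPs}=\tilde\Theta(\varepsilon^{-e})$. The columns give the norm in which the original network is bounded.

| Compressed model | Weight decay | Group lasso |
|---|---|---|
| One mask, any retraining (includes OTO and ATO) | $4$ | $3$ |
| Any dense architecture | $3$ | $8/3$ |
| $g$ masks, any retraining | $2+\frac2g$ | $2+\frac1{2^g-1}$ |
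| $g$ masks, any architecture | $2+\frac1g$ | $2+\frac2{3(2^g-1)}$ |
| $g$ masks, no new connections, low-dimensional input | $2+\frac2g$ | $1+\frac1g$ |

## 2. Related Works

Many pruning methods learn layer widths under a computational budget [9, 19]. Guarantees on the resulting accuracy usually come from Maurey's sampling argument [1, 15] or from greedy selection [20]. The closest result is the sparsification lemma of Hsu et al. [11]. It samples channels, as in randomized matrix multiplication, and reduces every layer of a deep network to width $O(\varepsilon^{-2})$. This gives the upper bound in the top left entry of Table 1. A recent sample complexity bound [21] uses a similar construction and also pays $\varepsilon^{-4}$. Lower bounds on the width of one hidden layer are classical [13], but they count neurons and do not account for block structure. Ferré et al. [7] separate neuron pruning from weight pruning for random, untrained networks. Our lower bounds allow retraining. We are not aware of an earlier determination of the exponents in Table 1.

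Our upper bounds use two established ideas. Telescoping over accuracy levels is the multilevel Monte Carlo method of Heinrich [10] and Giles [8], which has been applied recursively in [12, 18]. Keeping large terms exactly while sampling the rest is standard in nonlinear approximation [6]. We arrange the samples so that each level is one dense block, and we choose the levels optimally for a prescribed number of blocks. The architecture-changing version inserts bottlenecks, in the spirit of MobileNetV2 [16]. The lower bounds use Hermite expansions [14] and the VC-dimension bound of Bartlett et al. [2].

## 3. Proposed Method

MMP keeps up to $g$ copies of a channel. Many channels receive a cheap, coarse copy, and a few receive an expensive, accurate copy. The next layer uses the differences between copies to correct the coarse ones.

### 3.1. Zero-Invariant Groups

Let $\sigma$ be the ReLU. The target network $f$ has depth $D\ge2$ and arbitrary widths:
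$$h^0=x,\qquad z^l=W_lh^{l-1}+v_l,\qquad h^l=\sigma(z^l)\ \ (l<D),\qquad f(x)=h^D=z^D\in\mathbb R .$$
Row $i$ of $[W_l,v_l]$ is a ZIG [4], since setting it to zero silences the channel. Let $\rho_{l,i}$ be its Euclidean norm, and let $\mu$ be the input distribution.

**Assumption 1.** For some $p\in[1,2]$ and $B,\Lambda\ge1$:

(i) $\big(\sum_i\rho_{l,i}^p\big)^{1/p}\le B$ for every $l$;

(ii) the map $z^k\mapsto h^l$ is $\Lambda$-Lipschitz for all $1\le k\le l\le D$;

(iii) $\mathbb E_\mu\|h^l\|^2\le1$ for $0\le l<D$.

We call the quantity in (i) the *group norm* of layer $l$. For $p=2$ it is the norm penalized by weight decay. For $p=1$ it is the group lasso penalty of OTO. We write $\theta=p/2$.

### 3.2. Networks with Several Masks

**Definition 1.** A *block* is a matrix supported on $R\times C$, where $R$ is a set of output channels and $C$ is a set of input channels. It costs $|R||C|$ FLOPs. A *$g$-mask network* is a layered ReLU network, with biases, in which each weight matrix is a sum of at most $g$ blocks. Its FLOPs are the total cost of its blocks.

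Input coordinates count as channels. For $g=1$ we recover ordinary dense networks on a subset of the inputs, with the usual FLOPs count.

**Definition 2.** Given $f$, we consider three nested classes of $g$-mask networks.

- $\mathrm{Free}_g$ contains all of them, of any depth and widths.
- $\mathrm{Pruned}_g$ contains those of depth $D$ in which each hidden layer is at most $g$ times as wide as in $f$. The weights are arbitrary.
- $\mathrm{Masked}_g$ contains those of depth $D$ in which each hidden channel is labelled by a channel of $f$ in the same layer, and each label is used at most $g$ times. A weight must vanish whenever the corresponding weight of $f$ vanishes. The other weights are arbitrary.

### 3.3. Multi-Mask Pruning

We may assume that $f$ is not constant. First delete hidden channels with $\rho_{l,i}=0$ until none remain. For hidden layers set
$$\pi_{l,i}=(\rho_{l,i}/B)^p,\qquad \omega_{l,i}=\pi_{l,i}^{\,1-1/\theta}\ge1,$$
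and set $\omega_{0,i}=\omega_{D,1}=1$. Let $\tilde W_l=\mathrm{diag}(\omega_l)^{1/2}W_l$. Put $\theta_1=1$ and $\theta_l=\theta$ for $l\ge2$.

**Masks.** Independently for each layer $l$, draw i.i.d. input channels $I_1,I_2,\dots$ with probabilities $q_i=\|\tilde W_le_i\|^2/\|\tilde W_l\|_F^2$. For a constant $K\ge1$ and a precision $r\ge1$, let
$$m=\lceil (Kr)^{\theta_l}\rceil,\qquad H=\{i:\pi_{l-1,i}\ge1/m\},$$
with $H=\emptyset$ when $l=1$. Define a diagonal matrix by
$$S_l(r)_{ii}=\begin{cases}1,& i\in H,\\ \#\{k\le m:I_k=i\}/(mq_i),& i\notin H,\end{cases}\tag{1}$$
where $0/0=0$. Its support $M_l(r)=H\cup\{I_1,\dots,I_m\}$ increases with $r$. Since $\sum_i\pi_{l-1,i}\le1$,
$$|M_l(r)|\le2m\le4Kr^{\theta_l}.\tag{2}$$

**Levels.** Fix $1=A_0\le A_1\le\dots\le A_G$. Set $h^l_0=0$ for all $l$, and $h_j^0=x$ for $j\ge1$. For $1\le J\le G$ define
$$z_J^l=v_l+\sum_{j=1}^JW_l\,S_l(A_J/A_{j-1})\,\big(h_j^{l-1}-h_{j-1}^{l-1}\big).\tag{3}$$
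Let $h^l_J=\sigma(z^l_J)$ for $l<D$, and $h^D_J=z^D_J$.

> **Algorithm 1: MMP**
>
> **Input:** network $f$, bounds $B,\Lambda$, levels $A_1\le\dots\le A_G$.
>
> 1. Set $K=(2GD\Lambda B^2)^2$ and draw the masks (1).
> 2. In each hidden layer $l$, create a level-$J$ copy of every channel in $M_{l+1}(A_G/A_{J-1})$, for $J=1,\dots,G$.
> 3. Connect the copies according to (3).
>
> **Output:** $\hat f=h^D_G$.

## 4. Error and Complexity Analysis

For a class $\mathcal C$ from Definition 2, let
$$F(\mathcal C,\varepsilon)=\sup_{(f,\mu)}\ \min\big\{\mathrm{FLOPs}(\hat f):\hat f\in\mathcal C,\ \mathbb E_\mu(\hat f-f)^2\le\varepsilon^2\big\}.$$
The supremum is over all pairs satisfying Assumption 1, with any widths and input dimension. Define $F_{\rm low}$ in the same way, with input dimension at most $\log^2(1/\varepsilon)$. The notation $\tilde\Theta$ hides powers of $\log(1/\varepsilon)$.

**Theorem 1.** Fix $p\in[1,2]$, $g\ge1$, $D\ge2$ and $B,\Lambda\ge1$, and let
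$$\delta=\Big(\sum_{i=1}^g(2/p)^i\Big)^{-1}.$$
As $\varepsilon\to0$,

(a) $F(\mathrm{Pruned}_g,\varepsilon)=\tilde\Theta\big(\varepsilon^{-2-2\delta}\big)$;

(b) $F(\mathrm{Free}_g,\varepsilon)=\Theta\big(\varepsilon^{-2-4\delta/(2+p)}\big)$;

(c) $F_{\rm low}(\mathrm{Masked}_g,\varepsilon)=\tilde\Theta\big(\varepsilon^{-p-p/g}\big)$, provided $D\ge3$.

MMP attains the upper bounds in (a) and (c) with a network in $\mathrm{Masked}_g$. A rearrangement of MMP of depth $2D-1$ attains (b). The upper bounds in (a) and (b) hold for all $\varepsilon\in(0,1)$, without logarithmic factors and with constants polynomial in $g,D,B,\Lambda$.

The proof is in the supplementary material.

**Remark 1 (Controllers and fine-tuning).** Run a channel pruning method on the architecture of $f$ with labels $f(x)$, either from scratch or from trained weights. Its output lies in $\mathrm{Pruned}_1$. By (a), its worst-case squared error at budget $F$ is at least $F^{-2/(2+p)}$, up to logarithms. Sampling and rescaling channels already attains this rate. Omitting fine-tuning therefore costs nothing in the exponent, and a better controller gains nothing in it.

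**Remark 2 (A strict hierarchy).** The number $\delta$ decreases strictly with $g$. On the networks that are hard for $g$ masks, MMP with $g+1$ masks uses polynomially fewer FLOPs than every equally accurate member of $\mathrm{Pruned}_g$. Three masks for $p=2$, or two for $p=1$, also give a smaller exponent than the best dense architecture of any depth.

**Remark 3 (Unstructured sparsity).** Lemma 5 with $b=1$ shows that any network may need $\Omega(\varepsilon^{-2})$ nonzero weights. Since $\delta\le\min\{1/g,\theta^g\}$, MMP reaches this bound up to logarithms with $O(\log(1/\varepsilon))$ masks. For fixed $p<2$, $O(\log\log(1/\varepsilon))$ masks suffice.

**Remark 4 (Scope).** The results are worst-case and asymptotic, and we report no experiments. The hard networks have one or two wide hidden layers, followed by layers of width one. The lower bounds in (a) and (b) use high-dimensional inputs and charge the first layer. The lower bound in (c) uses low-dimensional inputs and charges a hidden-to-hidden layer, but forbids new connections. We do not determine the exponent for deep networks with low-dimensional inputs and unrestricted retraining.

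## 5. Conclusion

We determined the worst-case trade-off between FLOPs and accuracy for structured pruning, for every fixed number of masks and every group norm between weight decay and group lasso. Train-once methods lose nothing in the exponent by omitting fine-tuning. They do lose a polynomial factor by using one mask per layer, and no controller can recover it. This suggests training controllers that assign accuracy levels to channels. Whether such controllers help at practical widths is an experimental question.

---

# Supplementary Material

## 6. Implementation Details

**Blocks.** In layer $l+1$, formula (3) reads $h^l_J$ only through masks of precision at most $A_G/A_{J-1}$. The masks are nested, so Algorithm 1 creates every copy that is needed.

The level-$J$ copies in layer $l$ form the rows of one block. Its columns are the level-$j$ copies of $M_l(A_J/A_{j-1})$, for $j\le J$. In the first layer, (3) reduces to $z^1_J=v_1+W_1S_1(A_J)x$, and the columns are the inputs in $M_1(A_J)$. In both cases the column sets increase with $J$.

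Every weight is a multiple of the corresponding weight of $f$. Hence $\hat f\in\mathrm{Masked}_G$. By (2), block $J$ of layer $l$ satisfies
$$\#\text{rows}\le4K(A_G/A_{J-1})^\theta,\qquad \#\text{columns}\le4GK\,A_J^{\theta_l}.\tag{4}$$
The output layer has a single row and obeys (4) with $J=G$.

**Bottlenecks.** An MMP network with $G=2g$ levels can be written as a $g$-mask network of depth $2D-1$. Fix a hidden layer, and let $C$ be the column set of its block $g$. Replace the layer by two layers.

1. The first evaluates blocks $g+1,\dots,2g$. Block $g+1$ already reads $C$. It receives extra rows computing $\sigma(u)$ and $\sigma(-u)$ for each entry $u$ indexed by $C$.
2. The second evaluates blocks $1,\dots,g$, using $u=\sigma(u)-\sigma(-u)$. Block $g$ receives extra rows and columns that copy the nonnegative outputs of levels $g+1,\dots,2g$.

The function is unchanged.

## 7. Theoretical Analysis

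Both directions of the proof use the numbers
$$\beta_j=\delta\sum_{i=1}^{g-j}\theta^{-i}\quad(0\le j\le g),\qquad \nu=\frac1{1+\theta}.$$
They satisfy
$$1=\beta_0>\dots>\beta_g=0,\qquad \theta\beta_{j-1}-\beta_j=\delta,\qquad 1-\nu=\theta\nu.\tag{5}$$

### 7.1. Error of MMP

Write $\|u\|_l^2=\sum_i\omega_{l,i}u_i^2$, so that $\|u\|\le\|u\|_l$. Assumption 1(i) gives $\sum_i\omega_{l,i}\rho_{l,i}^2\le B^2$. For $l\ge1$ we also have $|h^l_i|^2\le\rho_{l,i}^2(\|h^{l-1}\|^2+1)$. Therefore
$$\|\tilde W_l\|_F\le B\quad(1\le l\le D),\qquad \mathbb E_\mu\|h^l\|_l^2\le2B^2\quad(0\le l\le D).\tag{6}$$

**Lemma 1.** For every fixed vector $u$ and every $r\ge1$,
$$\mathbb E\|W_l(S_l(r)-I)u\|_l^2\le\frac{B^2}{Kr}\|u\|_{l-1}^2 .$$

*Proof.* Let $u'$ be $u$ with the coordinates in $H$ set to zero. Then $\tilde W_l(S_l(r)-I)u$ is the centered average of the $m$ i.i.d. vectors $\tilde W_le_{I_k}u'_{I_k}/q_{I_k}$. Each has second moment at most $\|\tilde W_l\|_F^2\|u'\|^2$. The left side is thus at most $B^2\|u'\|^2/m$.

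For $i\notin H$ we have $\omega_{l-1,i}\ge m^{1/\theta_l-1}$. Hence $\|u'\|^2/m\le m^{-1/\theta_l}\|u\|_{l-1}^2$. Finally, $m^{1/\theta_l}\ge Kr$. ∎

**Lemma 2.** Algorithm 1 satisfies $\mathbb E(\hat f(x)-f(x))^2\le2B^2/A_G$, where the expectation is over $x\sim\mu$ and the masks.

*Proof.* Write $[u]_l=(\mathbb E\|u\|_l^2)^{1/2}$. We prove by induction on $l$ that
$$[h^l_j-h^l]_l\le B\sqrt{2/A_j}\qquad(0\le j\le G).\tag{7}$$
For $j=0$ this is (6). For $l=0$ and $j\ge1$ the left side is zero.

Suppose (7) holds below layer $l$, and fix $J\ge1$. For $k\le l$, telescoping (3) gives $z^k_J=W_kh_J^{k-1}+v_k+\xi^k$, where
$$\xi^k=\sum_{j=1}^JW_k\big(S_k(A_J/A_{j-1})-I\big)\big(h_j^{k-1}-h_{j-1}^{k-1}\big).$$
By (7), $[h_j^{k-1}-h_{j-1}^{k-1}]_{k-1}\le2B\sqrt{2/A_{j-1}}$. These differences are independent of the draws in layer $k$. Lemma 1 and the triangle inequality give
$$[\xi^k]_k\le2GB^2\sqrt{2/(KA_J)}.$$

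Level $J$ is thus the original network with the errors $\xi^k$ added to its pre-activations. Insert these errors one at a time, in increasing order of $k$. When $\xi^k$ is inserted, the later layers are still those of $f$. Assumption 1(ii) therefore yields, pointwise,
$$\|h_J^{l-1}-h^{l-1}\|\le\Lambda\sum_{k<l}\|\xi^k\|.$$
Since $\sigma$ is 1-Lipschitz in each coordinate, (6) gives
$$\|h^l_J-h^l\|_l\le B\|h_J^{l-1}-h^{l-1}\|+\|\xi^l\|_l\le B\Lambda\sum_{k\le l}\|\xi^k\|_k .$$
Hence $[h^l_J-h^l]_l\le2GD\Lambda B^3\sqrt{2/(KA_J)}=B\sqrt{2/A_J}$. This proves (7). Take $l=D$ and $j=G$. ∎

### 7.2. Hard Networks

Call a network *normalized* if it has no biases and every layer has group norm at most 1. Its spectral norms are then at most 1. It satisfies Assumption 1 whenever $\mathbb E\|x\|^2\le1$.

Each hard network has $g+1$ branches. Every branch forces a block of a different shape, so some block must serve two branches.

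**Lemma 3 (Combining branches).** Let $f_0,\dots,f_g$ be normalized networks of the same depth $D_0\in\{2,3\}$, with $D_0\le D$. Suppose $\mathbb E_{\mu_t}\|x\|^2\le1$ and $f_t\ge0$ on the support of $\mu_t$. Give the branches disjoint input coordinates, extend each $\mu_t$ by zeros, and let $\mu$ be their uniform mixture.

There is a normalized depth-$D$ network $f$ such that $\mathbb E_\mu(\hat f-f)^2\le\varepsilon^2$ implies
$$\mathbb E_{\mu_t}\big((g+1)^{D_0}\hat f-f_t\big)^2\le(g+1)^7\varepsilon^2\qquad\text{for every }t.\tag{8}$$
Its layers $D_0,\dots,D$ have width one, and its branches are disconnected from each other before layer $D_0$.

*Proof.* Place the branches side by side and add their outputs. Divide each of the $D_0$ layers by $g+1$, which restores normalization. Append width-one layers of weight 1. By nonnegativity, $f=(g+1)^{-D_0}f_t$ on the support of $\mu_t$. The bound follows because $\mu_t$ has mixture weight $1/(g+1)$. ∎

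**Lemma 4 (Pigeonhole).** Let $0<a_0\le\dots\le a_g$ and $b_0\ge\dots\ge b_g>0$. Suppose a layer has at most $g$ blocks, and for each $t$ some block has at least $a_t$ columns and at least $b_t$ rows. Then the layer costs at least $\min_{1\le t\le g}a_tb_{t-1}$.

*Proof.* One block serves two indices $t'<t$. It costs at least $a_tb_{t'}\ge a_tb_{t-1}$. ∎

The first kind of branch requires many linear measurements, whatever computation follows them.

**Lemma 5 (Gaussian branch).** Let $b$ divide $a$, and let $x\sim\mathcal N(0,I_a/a)$. There is a nonnegative normalized depth-2 network $f$ with the following property. Every measurable function of at most $a/4$ fixed coordinates and at most $b/4$ further fixed linear forms of $x$ has mean squared error at least $1/(45ab^{1/\theta})$ against $f$.

*Proof.* Split the coordinates into $b$ equal parts, and let $w_1,\dots,w_b$ be their indicator vectors scaled to unit length. Put $X=\sqrt a\,x$ and $\varphi(X)=\sum_i|\langle w_i,X\rangle|$. Take $2b$ hidden rows $\pm(2b)^{-1/p}w_i$ and output weights $(2b)^{-1/2}$. This network is normalized, and
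$$f(x)=(2b)^{-1/p-1/2}a^{-1/2}\varphi(X).$$

Let $\Pi$ be the orthogonal projector onto the span of the observed coordinates and forms. Let $Q$ project onto the span of the $w_i$. Every diagonal entry of $Q$ equals $b/a$. Extending the observed coordinate vectors to an orthonormal basis of the range of $\Pi$ gives
$$\mathrm{tr}(\Pi Q)\le\frac a4\cdot\frac ba+\frac b4=\frac b2 .$$

Let $c_k$ be the coefficients of $|\cdot|$ in the orthonormal Hermite basis. They satisfy $c_1=0$ and $\sum_{k\ge2}c_k^2=1-2/\pi$. Let $X'$ be a conditionally independent copy of $X$ given $\Pi X$. Then $(X,X')$ is jointly Gaussian with cross-covariance $\Pi$, so
$$\mathrm{Var}\,\mathbb E[\varphi(X)\mid\Pi X]=\mathrm{Cov}(\varphi(X),\varphi(X'))=\sum_{i,j}\sum_{k\ge2}c_k^2\langle w_i,\Pi w_j\rangle^k .$$
Each inner product has absolute value at most 1. By Bessel's inequality, $\sum_{i,j}\langle w_i,\Pi w_j\rangle^2\le\mathrm{tr}(\Pi Q)$. The displayed variance is therefore at most $(1-2/\pi)b/2$, which is half of $\mathrm{Var}\,\varphi(X)$.

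Every predictor of $f$ from $\Pi X$ thus has mean squared error at least
$$\frac{1-2/\pi}{4a(2b)^{1/\theta}}\ge\frac1{45ab^{1/\theta}}.\qquad∎$$

The second kind of branch stores an arbitrary table.

**Lemma 6 (Table branch).** Let $a=2^{d'}$, $b=2^d$ and $s=d+d'+2$. Let $T:\{0,1\}^{d'}\times\{0,1\}^d\to\{0,1\}$ be arbitrary. For an absolute constant $C_0$, the following hold.

(a) Some normalized depth-2 network equals $\tau T(y',y)$ at every input $(e_{y'},y,1)/\sqrt s$. Here $e_{y'}\in\mathbb R^a$ is the one-hot code of $y'$, and $\tau=s^{-C_0}a^{-1/2}b^{-1/p}$.

(b) Some normalized depth-3 network, with hidden widths $O(as)$ and $O(bs)$, equals $\tau T(y',y)$ at every input $(y',y,1)/\sqrt s$. Here $\tau=s^{-C_0}(ab)^{-1/p}$.

All these inputs have norm at most 1.

*Proof.* The triangle wave
$$\psi(\zeta)=\sigma(\zeta)-\sigma(-\zeta)+2\sum_{i=1}^s(-1)^i\sigma\big(\zeta-i+\tfrac12\big)$$
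satisfies $\psi(k+u)=(-1)^ku$ for integers $0\le k\le s$ and $|u|\le\frac12$.

(a) Expand $T(y',y)=\sum_{U\subseteq[d]}c_U(y')\chi_U(y)$, where $\chi_U(y)=(-1)^{\sum_{i\in U}y_i}$. View each $c_U$ as a vector in $\mathbb R^a$. Parseval's identity gives $\sum_U\|c_U\|^2\le a$. Omitting zero terms,
$$T(y',y)=\sum_U2\|c_U\|\,\psi\Big(\sum_{i\in U}y_i+\frac{\langle c_U,e_{y'}\rangle}{2\|c_U\|}\Big).$$
This is a bias-free network in the stated input, with at most $b(s+2)$ hidden rows of norm $s^{O(1)}$. Its two group norms are at most $s^{O(1)}b^{1/p}$ and $s^{O(1)}\sqrt a$. Divide the layers by these bounds, which do not depend on $T$.

(b) Prepend a layer to the network above. For each $V\subseteq[d']$, include the $s+2$ ReLUs in
$$\chi_V(y')/\sqrt a=2a^{-1/2}\,\psi\Big(\sum_{i\in V}y'_i+\tfrac12\Big),$$
placing the factor $a^{-1/2}$ in their incoming weights. Also include $d+1$ ReLUs that copy $(y,1)$. This layer has group norm at most $s^{O(1)}a^{1/p-1/2}$.

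As $y'$ varies, the vectors $(\chi_V(y')/\sqrt a)_V$ form an orthonormal basis. Hence a linear map of operator norm $s^{O(1)}$ sends the new activations to $(e_{y'},y,1)/\sqrt s$. Absorb this map into the next layer. The three group norms have bounds whose product is $s^{O(1)}(ab)^{1/p}$. Normalize as before. ∎

We use the following result of Bartlett et al. [2]. For a fixed feedforward ReLU architecture with $P$ real parameters and $D$ layers, possibly with skip connections, the thresholded outputs have VC-dimension $O(PD\log P)$.

**Lemma 7 (Counting).** Fix $D$, and let $n\to\infty$. Consider $L\ge n^5$ input points, with $\log L=O(n)$. Consider also $e^{O(L/n)}$ ReLU architectures of depth at most $D$, each with $O(L/n^3)$ parameters. For large $n$ and any $\tau>0$, there is a binary table $T$ such that every network with one of these architectures differs from $\tau T$ by at least $\tau/2$ on more than $L/4$ points.

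*Proof.* Each architecture has VC-dimension $O(L/n^2)$. By Sauer's lemma [17], thresholding at $\tau/2$ produces at most $e^{O(L/n)}$ patterns in total. By Hoeffding's inequality [3], a uniformly random table is within Hamming distance $L/4$ of a given pattern with probability at most $e^{-L/8}$. A union bound completes the proof. ∎

### 7.3. Proof of Theorem 1

**Upper bounds.** Set $A_G=N=2B^2/\varepsilon^2$. By Lemma 2, the expected squared error is at most $\varepsilon^2$, so some realization of the masks achieves this error. The bounds (4) hold for every realization. In this part, $\lesssim$ hides factors polynomial in $g,D,B,\Lambda$.

*(a)* Take $G=g$ and $A_j=N^{1-\beta_j}$. By (4) and (5), block $J$ costs $\lesssim N^{1-\beta_J+\theta\beta_{J-1}}=N^{1+\delta}$. There are at most $gD$ blocks.

*(b)* Take $G=2g$ and $A_j=N^{1-\beta'_j}$, where
$$\beta'_j=\nu+(1-\nu)\beta_j,\qquad \beta'_{g+j}=\nu\beta_j\qquad(0\le j\le g).$$
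For $J>g$ we have $\theta\beta'_{J-1}-\beta'_J=\nu\delta$. For $J\le g$ we have
$$\theta\beta'_{J-1}-\beta'_J=(\theta-1)\nu+\theta\nu\delta\le\nu\delta.$$
Every block therefore costs $\lesssim N^{1+\nu\delta}$.

Now insert the bottlenecks of Section 6. We have $|C|\lesssim N^{1-\nu}=N^{\theta\nu}$, and the levels above $g$ have $\lesssim N^{\theta\nu}$ outputs in total. In (4), the row bounds for blocks $g$ and $g+1$ are already at least $N^{\theta\nu}$. So is the column bound $4GKA_g$ that we used for block $g$. The added rows and columns thus preserve the estimate $N^{1+\nu\delta}$. Finally, $2\nu\delta=4\delta/(2+p)$.

*(c)* Take $G=g$ and $A_j=N^{j/g}$. For $l\ge2$, each block costs $\lesssim N^{\theta(1+1/g)}$ by (4). The first layer has $\lesssim N^\theta$ rows and at most $\log^2(1/\varepsilon)$ columns, so its cost is of lower order.

**Lower bounds.** Constants may now depend on $g$ and $D$, and $\varepsilon$ is sufficiently small. In each case we combine $g+1$ branches by Lemma 3. We let $\hat f$ be any network in the relevant class with $\mathbb E_\mu(\hat f-f)^2\le\varepsilon^2$, so that (8) holds.

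*(b)* Put $N=1/(46(g+1)^7\varepsilon^2)$. Let $a_t$ and $b_t$ be $N^{1-\nu\beta_t}$ and $N^{\theta\nu\beta_t}$, rounded down to powers of two. By (5), $b_t\le a_t$, so $b_t$ divides $a_t$. Also $a_tb_t^{1/\theta}\le N$. Use the Gaussian branches with these parameters.

Fix $t$. The first-layer blocks of $\hat f$ with fewer than $a_t/(4g)$ columns together read at most $a_t/4$ coordinates. Suppose the other blocks have at most $b_t/4$ rows in total. Then Lemma 5 bounds the left side of (8) below by $1/(45N)>(g+1)^7\varepsilon^2$, a contradiction.

Hence, for every $t$, some block has at least $a_t/(4g)$ columns and at least $b_t/(4g)$ rows. Lemma 4 and (5) give
$$\mathrm{FLOPs}(\hat f)\ge\min_t\frac{a_tb_{t-1}}{16g^2}\ge\frac{N^{1+\nu\delta}}{64g^2}.$$

*(a)* Put $n=\lceil\log_2(1/\varepsilon)\rceil$ and $N=\varepsilon^{-2}n^{-C_1}$. Let $a_t$ and $b_t$ be $n^5N^{1-\beta_t}$ and $n^5N^{\theta\beta_t}$, rounded up to powers of two. Use the branches of Lemma 6(a), with $\mu_t$ uniform on the $a_tb_t$ inputs.

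We have $a_tb_t^{1/\theta}\le8n^{15}N$ and $s=O(n)$. For a large enough absolute constant $C_1$, the amplitudes therefore satisfy
$$\tau_t^2/32>(g+1)^7\varepsilon^2.\tag{9}$$

To choose the table for branch $t$, drop the index $t$ and consider the following auxiliary architecture.

- Its first layer has $k=\lceil b/n^3\rceil$ channels, each reading the whole branch input.
- Its second layer reads these channels and, through a skip connection, the one-hot code $e_y\in\mathbb R^b$.
- From the second layer on, it is fully connected, with hidden width $g$ and one output.

It has $O(k(a+n)+b)=O(ab/n^3)$ parameters. Choose $T$ by Lemma 7 with $L=ab$.

Now let $\hat f\in\mathrm{Pruned}_g$. Its hidden layers after the first have width at most $g$. Call a first-layer block *small* if it has fewer than $a/(8g)$ columns, and *large* otherwise. Suppose the large blocks have at most $k$ rows in total.

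The small blocks read at most $a/8$ coordinates of the one-hot code of $y'$. Restrict to the values of $y'$ whose coordinate they do not read. On these inputs, every first-layer channel outside the large blocks depends only on $y$. The total contribution of those channels to the second layer is then a function of $y$, and the skip connection can reproduce any such function.

Thus $(g+1)^2\hat f$ agrees with an auxiliary network on at least $7/8$ of the points. By the choice of $T$, it differs from $\tau T$ by at least $\tau/2$ on at least $1/8$ of them. Its mean squared error is at least $\tau^2/32$, contradicting (8) and (9).

Hence, for every $t$, some first-layer block has at least $a_t/(8g)$ columns and at least $b_t/(gn^3)$ rows. Lemma 4 and (5) give
$$\mathrm{FLOPs}(\hat f)\ge\frac{N^{1+\delta}}{8g^2}=\tilde\Omega\big(\varepsilon^{-2-2\delta}\big).$$

*(c)* Keep $n$ and $N$ as in (a). Let $a_t$ and $b_t$ be $n^5N^{\theta t/g}$ and $n^5N^{\theta(1-t/g)}$, rounded up to powers of two. Use the branches of Lemma 6(b), again with uniform $\mu_t$. The total input dimension is $O(n)\le\log^2(1/\varepsilon)$. Since $(a_tb_t)^{1/\theta}\le16n^{20}N$, inequality (9) holds for large enough $C_1$.

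Fix $t$ and drop the index. Consider the following auxiliary architectures on the branch input.

- The first two widths are $g$ times the bounds in Lemma 6(b), hence $O(an)$ and $O(bn)$. Later hidden layers have width $g$.
- The second weight matrix is supported on $g$ rectangles, each with fewer than $a/n^4$ columns or fewer than $b/n^4$ rows.
- All other layers are fully connected.

Each rectangle has $O(ab/n^3)$ entries. Since $a,b\ge n^5$, each architecture has $O(ab/n^3+an^2+bn)=O(ab/n^3)$ parameters. There are $2^{O((a+b)n)}=e^{O(ab/n)}$ ways to place the rectangles. Choose $T$ by Lemma 7.

Now let $\hat f\in\mathrm{Masked}_g$. It has no connections between branches in its first two layers. Under $\mu_t$, the channels of the other branches are therefore constant and can be absorbed into the biases of layer 3.

Suppose no second-layer block has both at least $a/n^4$ columns and at least $b/n^4$ rows. Then $(g+1)^3\hat f$ coincides with an auxiliary network on the support of $\mu_t$. Its mean squared error is at least $\tau^2/16$, again contradicting (8) and (9).

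Such a block therefore exists for every $t$, and Lemma 4 gives
$$\mathrm{FLOPs}(\hat f)\ge\min_t\frac{a_tb_{t-1}}{n^8}\ge N^{\theta(1+1/g)}=\tilde\Omega\big(\varepsilon^{-p-p/g}\big).$$
This completes the proof of Theorem 1. ∎
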